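# A Short Proof of the Convex Rate for Three Point Compressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Makarenko et al. (2022) proved that distributed gradient descent with any three point compressor (3PC) converges at the rate $\mathcal O(1/T)$ on smooth convex problems with bounded iterates. Their theorem covers error feedback (EF21), lazy aggregation and adaptive compression. We give a short, self-contained proof under the same assumptions and for the same stepsizes. If the usual Lyapunov function is multiplied by $t^2+4/A^2$, where $A$ is the contraction parameter of the compressor, the compression error cancels. Completing a square and summing then gives the theorem. The resulting bound is sharper, since the term containing the initial Lyapunov value decays as $1/T^2$ rather than $1/T$. The same weight also handles projected steps and bidirectional compression.

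## 1 Introduction

When a model is trained on many machines, exchanging gradients can cost more than computing them. The underlying problem is

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where only worker $i$ has access to the loss $f_i$. To save communication, worker $i$ and the server share an estimate $g_i^t$ of $\nabla f_i(x^t)$ and update it through compressed messages. The server takes a gradient step using the average of these estimates.

Three point compressors (Richtárik et al., 2022) describe many such schemes by a single inequality. The main theorem of Makarenko et al. (2022) gives a last-iterate rate for this whole class on convex problems. It is Theorem 5 of their arXiv version, stated in Section 5.3 and proved in Appendix B.2. Our aim is to prove it more simply.

## 2 Motivation and Background

### 2.1 Descent with compressed gradients

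The analyses of EF21 (Richtárik et al., 2021) and 3PC (Richtárik et al., 2022) follow that of PAGE (Li et al., 2021). They show that the objective, plus a multiple of the squared estimation error, decreases in expectation. This gives rates for nonconvex and Polyak–Łojasiewicz functions almost immediately. Convex functions need a further argument, because the decrease is no longer proportional to the Lyapunov function.

### 2.2 Existing convex analyses

Makarenko et al. (2022) supply this argument by adapting the classical reciprocal recursion for gradient descent (Nesterov, 2018, Theorem 2.1.14). After proving descent, they proceed in four steps:

1. They write an upper bound on the expected Lyapunov function as an inner product in $\mathbb R^{d+1}$.
2. They apply the Cauchy–Schwarz inequality for vectors, and then for random variables.
3. They use monotonicity of the expected Lyapunov function to bound the compression error uniformly in time.
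4. They solve the resulting quadratic recursion by passing to reciprocals.

Islamov et al. (2025, Appendix C) treat the special case of EF21 with a projection, and their rate contains a logarithmic factor. The tight analysis of Berg Thomsen et al. (2026) concerns strongly convex functions. We know of no other proof of the general convex theorem.

### 2.3 Time-weighted potentials

The closest precedent for our argument is due to Bansal and Gupta (2019, Section 3.1). They analyze exact gradient descent through the potential $t(t+1)(f(x^t)-f(x^\star))$ and bound its growth by maximizing a quadratic. We take this idea from them. Stich et al. (2018) also use quadratic weights, with a shift depending on the compression level, to average iterates in the strongly convex case.

**Table 1.** Convex analyses, with $\Omega$ bounding the distance to a minimizer. The remaining notation is defined in Sections 4 and 5.

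| Paper | Any 3PC? | Projection? | Bound |
|---|---|---|---|
| Makarenko et al. (2022) | ✓ | ✗ | $\max\{\frac1\gamma,\frac1A\}\frac{2(\Omega^2+\Phi^0)}{T}$ |
| Islamov et al. (2025) | ✗ | ✓ | $\mathcal O(1/T)$ up to a logarithm |
| This work | ✓ | ✓ | $\frac{2\Omega^2}{\gamma T}+\frac{4\Phi^0}{4+A^2T^2}$ |

## 3 Summary of Contributions

• **A simpler proof.** We replace all four steps of Section 2.2 by the single estimate (8) below, which can be summed directly. The descent inequality that precedes it is known. We derive it from the definitions in three lines, so no lemma about compressed methods is imported.

• **A sharper bound.** The distance $\Omega^2$ is multiplied only by $1/\gamma$, and the initial value $\Phi^0$ is forgotten at the rate $1/(AT)^2$.

• **Two extensions.** The same weight gives a rate for projected 3PC without a logarithmic factor. It also gives a convex rate for bidirectional 3PC, which Makarenko et al. analyze only in the general nonconvex setting. Neither extension is used in the main proof.

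## 4 The 3PC Method

### 4.1 3PC compressor

**Definition 1** (Richtárik et al., 2022). Let $0<A\le1$ and $B\ge0$. A possibly random map $(h,y,x)\mapsto\mathcal C_{h,y}(x)\in\mathbb R^d$ is a *3PC compressor* with constants $(A,B)$ if

$$\mathbb E\|\mathcal C_{h,y}(x)-x\|^2\le(1-A)\|h-y\|^2+B\|x-y\|^2\qquad\text{for all }h,y,x\in\mathbb R^d.\tag{2}$$

Fix $x^0,g_1^0,\dots,g_n^0\in\mathbb R^d$ and a stepsize $\gamma>0$, and write $g^t:=\frac1n\sum_i g_i^t$. Round $t\ge1$ of the method is

$$x^{t}=x^{t-1}-\gamma g^{t-1},\qquad g_i^{t}=\mathcal C_{g_i^{t-1},\,\nabla f_i(x^{t-1})}\big(\nabla f_i(x^{t})\big).\tag{3}$$

Each round uses fresh randomness, which may be correlated across workers. We write $\mathbb E_t$ for expectation conditional on all rounds before round $t$. In particular, $x^t$ is fixed under $\mathbb E_t$.

### 4.2 Examples

EF21 uses $\mathcal C_{h,y}(x)=h+\mathcal C(x-h)$, where $\mathbb E\|\mathcal C(z)-z\|^2\le(1-\alpha)\|z\|^2$ for some $\alpha\in(0,1]$. It satisfies (2) with $A=1-\sqrt{1-\alpha}$ and $B=(1-\alpha)/A$ (Richtárik et al., 2022, Table 1).

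The Ada3PC compressor of Makarenko et al. selects one of $m$ compressors, with constants $(A_j,B_j)$, by a rule that depends only on $(h,y,x)$. Since (2) is checked separately at each triple, it holds with $A_{\min}:=\min_jA_j$ and $B_{\max}:=\max_jB_j$.

## 5 Theory

### 5.1 Assumptions

The assumptions are those of Makarenko et al. The functions $f_i$ are differentiable, and $x^\star$ is a minimizer of $f$.

**Assumption 1.** Each $f_i$ is convex.

**Assumption 2.** The gradient of $f$ is $L_-$-Lipschitz. Integrating along a segment gives the usual consequence $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{L_-}2\|y-x\|^2$.

**Assumption 3.** For all $x,y$, we have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L_+^2\|x-y\|^2$.

**Assumption 4.** For all $t\ge0$, we have $\mathbb E\|x^t-x^\star\|^2\le\Omega^2$.

### 5.2 Convergence for convex functions

We use the same compression error and Lyapunov function as Makarenko et al.:

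$$G^t:=\frac1n\sum_{i=1}^n\|g_i^t-\nabla f_i(x^t)\|^2,\qquad \Phi^t:=f(x^t)-f(x^\star)+\frac\gamma AG^t.$$

**Theorem 2.** Suppose that Assumptions 1–4 hold and that $0<\gamma\le1/M$, where $M:=L_-+L_+\sqrt{2B/A}$. For every $T\ge1$, the iterates (3) satisfy

$$\mathbb E f(x^T)-f(x^\star)\;\le\;\frac{2\Omega^2}{\gamma T}+\frac{4\Phi^0}{4+A^2T^2}\;\le\;\max\Big\{\frac1\gamma,\frac1A\Big\}\frac{2(\Omega^2+\Phi^0)}{T}.\tag{4}$$

The outer inequality is the theorem of Makarenko et al.

*Proof.* Fix $t\ge1$ and abbreviate $g=g^{t-1}$, $G=G^{t-1}$, $v=\nabla f(x^{t-1})$ and $u=x^{t-1}-x^\star$. We have

$$\|g-v\|^2\le G,\qquad \mathbb E_tG^t\le(1-A)G+BL_+^2\|x^t-x^{t-1}\|^2.\tag{5}$$

The first bound is Jensen's inequality. The second is (2), averaged over the workers and combined with Assumption 3. Also, $\gamma L_+\sqrt{2B/A}$ lies in $[0,1]$ and so is at least its own square. Hence

$$\gamma L_-+\frac{2\gamma^2BL_+^2}{A}\le\gamma M\le1.\tag{6}$$

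*Descent.* By Assumption 2, (5) and (6),

$$\begin{aligned}
\mathbb E_t\Phi^t-\Phi^{t-1}
&\le-\gamma\langle v,g\rangle+\frac\gamma2\Big(\gamma L_-+\frac{2\gamma^2BL_+^2}{A}\Big)\|g\|^2-\gamma G\\
&\le\frac\gamma2\big(\|g-v\|^2-\|v\|^2\big)-\gamma G\\
&\le-\frac\gamma2\big(\|v\|^2+G\big).
\end{aligned}\tag{7}$$

*Weighting.* Let $w_t:=t^2+4/A^2$, so that $w_t\ge t^2$ and $w_t\ge4t/A$. Convexity gives $0\le\Phi^{t-1}\le\langle v,u\rangle+\frac\gamma AG$. Therefore

$$\begin{aligned}
w_t\,\mathbb E_t\Phi^t-w_{t-1}\Phi^{t-1}
&=w_t\big(\mathbb E_t\Phi^t-\Phi^{t-1}\big)+(2t-1)\Phi^{t-1}\\
&\le-\frac\gamma2\Big(t^2\|v\|^2+\frac{4t}AG\Big)+2t\Big(\langle v,u\rangle+\frac\gamma AG\Big)\\
&=\frac2\gamma\|u\|^2-\frac1{2\gamma}\|\gamma tv-2u\|^2\;\le\;\frac2\gamma\|u\|^2.
\end{aligned}\tag{8}$$

Taking expectations, summing over $t=1,\dots,T$ and using Assumption 4, we get

$$w_T\,\mathbb E\Phi^T\le\frac{2T\Omega^2}{\gamma}+\frac{4\Phi^0}{A^2}.$$

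Divide by $w_T$. Since $w_T\ge T^2$ and $f(x^T)-f(x^\star)\le\Phi^T$, this gives the first inequality in (4). The second follows from $4+A^2T^2\ge4AT$. ∎

The weight is chosen to make the two terms in $G$ cancel in (8). Increasing the weight costs at most $2t\gamma G/A$, while descent supplies $w_t\gamma G/2$, so we want $w_t\ge4t/A$. The smallest constant that can be added to $t^2$ to ensure this for all real $t$ is $4/A^2$.

If the initial estimates are random, the same proof applies with $\mathbb E\Phi^0$ in place of $\Phi^0$. It also shows that $\Omega^2$ may be replaced by the time average $\frac1T\sum_{t<T}\mathbb E\|x^t-x^\star\|^2$.

Making each term of the middle expression in (4) at most $\varepsilon/2$ gives the complexity of the adaptive method.

**Corollary 1.** Under Assumptions 1–4, run (3) with an Ada3PC compressor and $\gamma=1/M$, where $M=L_-+L_+\sqrt{2B_{\max}/A_{\min}}$. Then $\mathbb Ef(x^T)-f(x^\star)\le\varepsilon$ for every positive integer

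$$T\ge\max\Big\{\frac{4M\Omega^2}{\varepsilon},\ \frac1{A_{\min}}\sqrt{\frac{8\Phi^0}{\varepsilon}}\Big\}.$$

### 5.3 Extensions

Both results below are proved in the appendix.

**Convergence for the projected method.** Let $\mathcal X$ be a closed convex set containing $x^0$, and let $x^\star$ now minimize $f$ over $\mathcal X$. Replace the step in (3) by $x^t=\Pi_{\mathcal X}(x^{t-1}-\gamma g^{t-1})$, where $\Pi_{\mathcal X}$ is the Euclidean projection.

**Theorem 3.** Under the hypotheses of Theorem 2, the projected method satisfies (4).

If $\mathcal X$ is bounded, Assumption 4 holds automatically with $\Omega=\operatorname{diam}\mathcal X$. For projected EF21 with $\gamma=1/M$, the bound is $\mathcal O\big((L_-+L_+/\alpha)\,\Omega^2/T+\Phi^0/(\alpha T)^2\big)$.

**Convergence for the bidirectional method.** The workers now maintain estimates $\tilde g_i^t$ by the compression rule in (3), using a compressor with constants $(A^{\rm W},B^{\rm W})$. The server forms $\tilde g^t=\frac1n\sum_i\tilde g_i^t$ and broadcasts $g^t=\mathcal C^{\rm M}_{g^{t-1},\tilde g^{t-1}}(\tilde g^t)$, where $\mathcal C^{\rm M}$ has constants $(A^{\rm M},B^{\rm M})$ and uses fresh randomness. The vector $g^0$ is arbitrary, and the step is still $x^t=x^{t-1}-\gamma g^{t-1}$. Put

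$$P^t:=\frac1n\sum_{i=1}^n\|\tilde g_i^t-\nabla f_i(x^t)\|^2,\qquad Q^t:=\|g^t-\tilde g^t\|^2,\qquad \kappa:=1+\frac{12B^{\rm M}}{A^{\rm W}}.$$

**Theorem 4.** Theorem 2 holds for the bidirectional method when $M$ and $\Phi^t$ are defined using

$$G^t:=2Q^t+2\kappa P^t,\qquad A:=\min\{A^{\rm M},A^{\rm W}/2\},\qquad B:=6B^{\rm M}(B^{\rm W}+1)+2\kappa B^{\rm W}.$$

## 6 Discussion and Limitations

The Lyapunov function and inequality (7) belong to the earlier analyses, and quadratic weights are a known tool. Our contribution is the weight $t^2+4/A^2$ and the cancellation (8), which lead from (7) to the full convex theorem without a nonlinear recursion or a separate bound on the compression error.

Like the original theorem, the unconstrained result assumes control of the distances $\|x^t-x^\star\|$. We do not claim that the constants in (4) or in Theorem 4 are optimal. The nonconvex results of Makarenko et al. are separate statements and are not revisited here.

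## Appendix A: Proofs for Section 5.3

### A.1 Theorem 3

*Proof.* Keep the notation from the proof of Theorem 2. Inequalities (5) and (6) are unchanged. Put

$$\Delta:=x^t-x^{t-1},\qquad \theta:=\frac{2t}{w_t}\le\frac A2,\qquad r:=\Delta+\theta u.$$

Assumption 2, (5) and (6) give $\mathbb E_t\Phi^t-\Phi^{t-1}\le\langle v,\Delta\rangle+\frac1{2\gamma}\|\Delta\|^2-\gamma G$. Convexity gives $\theta\Phi^{t-1}\le\theta\langle v,u\rangle+\frac\gamma2G$. Adding these,

$$\mathbb E_t\Phi^t-(1-\theta)\Phi^{t-1}\le\langle v,r\rangle+\frac1{2\gamma}\|\Delta\|^2-\frac\gamma2G.$$

The point $x^t-r=(1-\theta)x^{t-1}+\theta x^\star$ lies in $\mathcal X$. The optimality condition for the projection therefore gives $\langle\gamma g+\Delta,r\rangle\le0$. By Young's inequality and (5),

$$\langle v,r\rangle=\langle v-g,r\rangle+\langle g,r\rangle\le\frac\gamma2G+\frac1{2\gamma}\|r\|^2-\frac1\gamma\langle\Delta,r\rangle.$$

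Combining the last two displays,

$$\mathbb E_t\Phi^t-(1-\theta)\Phi^{t-1}\le\frac1{2\gamma}\|r-\Delta\|^2=\frac{\theta^2}{2\gamma}\|u\|^2.$$

Multiply by $w_t$ and use $w_t(1-\theta)\le w_{t-1}$, $w_t\theta^2\le4$ and $\Phi^{t-1}\ge0$. This gives $w_t\mathbb E_t\Phi^t-w_{t-1}\Phi^{t-1}\le\frac2\gamma\|u\|^2$, which is the conclusion of (8). Summing as before proves (4). ∎

### A.2 Theorem 4

*Proof.* The proof of Theorem 2 uses the compressor only through (5), so it suffices to check (5) for the new $G^t$, $A$ and $B$. Jensen's inequality gives $\|\tilde g^t-\nabla f(x^t)\|^2\le P^t$. Hence $\|g^t-\nabla f(x^t)\|^2\le2Q^t+2P^t\le G^t$ for all $t\ge0$, which is the first bound in (5).

For the second, put $R:=L_+^2\|x^t-x^{t-1}\|^2$. By (2) and Assumption 3,

$$\mathbb E_tP^t\le(1-A^{\rm W})P^{t-1}+B^{\rm W}R.\tag{9}$$

Inserting $\nabla f(x^t)$ and $\nabla f(x^{t-1})$ between $\tilde g^t$ and $\tilde g^{t-1}$ gives $\|\tilde g^t-\tilde g^{t-1}\|^2\le3(P^t+R+P^{t-1})$. Apply (2) to the server's compressor, conditionally on the workers' outputs, and then use (9):

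$$\mathbb E_tQ^t\le(1-A^{\rm M})Q^{t-1}+6B^{\rm M}P^{t-1}+3B^{\rm M}(B^{\rm W}+1)R.\tag{10}$$

Add $2\kappa$ times (9) to twice (10). Since $6B^{\rm M}\le\kappa A^{\rm W}/2$, we obtain

$$\mathbb E_tG^t\le2(1-A^{\rm M})Q^{t-1}+2\kappa\Big(1-\frac{A^{\rm W}}2\Big)P^{t-1}+BR\le(1-A)G^{t-1}+BR.\qquad∎$$
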